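\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bK}{\mathbf K}
\newcommand{\bb}{\mathbf b}
\newcommand{\bA}{\mathbf A}
\newcommand{\bD}{\mathbf D}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bU}{\mathbf U}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
\newcommand{\bx}{\mathbf x}
\newcommand{\bxi}{\boldsymbol\xi}
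\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\bG}{\boldsymbol\Gamma}
\newcommand{\sM}{\mathsf M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fm}{\mathfrak m}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Independent Actor-Critic Finds Nash Equilibria of Linear-Quadratic
Mean-Field Games\\ without Contraction or Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study linear-quadratic mean-field games with ergodic cost in which $N$ agents
learn at the same time, along one trajectory. Each agent sees only its own states,
actions, and costs. The model is unknown, and the mean-field state is neither
observed nor held fixed. We assume that the mean-field equilibrium is unique and
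that the population is stable under the initial policy and under the equilibrium
policy. No contraction, monotonicity, or potential structure is needed. For every
$N$ above a threshold that does not depend on the accuracy, we give an actor-critic
algorithm that converges to an exact Nash equilibrium of the $N$-agent game in
linear-Gaussian policies. After $T$ steps, every policy has error
$\widetilde O(T^{-1/2})$, the Nash gap is $\widetilde O(T^{-1})$, and the mean-field
state has error $\widetilde O((NT)^{-1/2})$. All three rates are optimal up to
logarithms, even for a central learner that observes and controls all agents. In
the setting of Fu, Yang, Chen, and Wang, where the learner can fix the mean-field
state, we weaken their contraction condition to uniqueness and reduce the number of
samples from at least $\varepsilon^{-24}$ to the optimal order
$\varepsilon^{-2}\log(1/\varepsilon)$.
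\end{abstract}

\section{Introduction}

A basic question in multi-agent reinforcement learning is whether self-interested
agents can reach a Nash equilibrium from experience alone. Mean-field games
\citep{huang2006,lasry2007} make the question tractable for large populations,
because the agents interact only through an aggregate. In the linear-quadratic case
this aggregate is the average state, called the mean-field state. For such games
with ergodic cost, \citet[Theorem 4.1]{fu2019} prove that a model-free actor-critic
algorithm finds the equilibrium to accuracy $\varepsilon$ in
$O(\log(1/\varepsilon))$ updates of the mean-field state.

Their theorem has three restrictions. First, the map from a mean-field state to the
mean of the best response must be a contraction, which excludes strong interactions.
Second, the algorithm holds the mean-field state at a chosen value while it collects
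data. An agent inside a learning population cannot do this, and may not even see that
state. Third, the prescribed sample sizes are at least of order $\varepsilon^{-24}$,
since inner problems are solved to accuracy $\varepsilon_s=O(\varepsilon^2)$ with
$\varepsilon_s^{-12}$ samples.

We remove all three restrictions. Our main result, Theorem~\ref{thm:main}, concerns
the $N$-agent game from which \citet{fu2019} start, with a different unknown drift
for each agent. The agents share a clock and an initial policy and never exchange
data. They converge to an exact equilibrium of this finite game, so there is no error
floor in $N$. Each policy converges at rate $T^{-1/2}$, while the mean-field state
converges at rate $(NT)^{-1/2}$, as if all data had been pooled.
Theorem~\ref{thm:frozen} strengthens the theorem of \citet{fu2019} in their own
sampling model, and Theorem~\ref{thm:lower} gives lower bounds for both results.

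The main idea is as follows. The error in the intercepts of the policies splits into
its population average and the deviations from that average. The gradient of an agent
responds to a deviation through a positive definite matrix $W$. It responds to the
average through a matrix $H$, which uniqueness makes invertible but which is otherwise
unrestricted. If $W$ and $H$ are scalars of opposite signs, no common constant
stepsize damps both parts. We therefore alternate the matrix stepsizes $W^{-1}$ and
$H^{-1}$, which cancel the two parts in turn. An agent can measure both matrices
alone: $W$ through its private exploration noise, and $H$ through shifts of the
intercept that all agents make at agreed times.

\medskip\noindent\textbf{Related Work.}
The approach of \citet{fu2019} has counterparts for non-stationary equilibria
\citep{zaman2020} and for continuous time \citep{wang2021}, again under contraction.
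Adaptive and data-driven methods for continuous-time models appear in
\citet{kizilkale2013} and \citet{zhu2026}. For a single linear-quadratic regulator
(LQR), $\widetilde O(1/\varepsilon)$ samples suffice for cost error $\varepsilon$
\citep{krauth2019,zhou2022,ju2022}. Such solvers can be expected to lower the
exponent $24$, but they leave the other two restrictions in place.

Three works on independent learning are closest to ours. \citet{yardim2023} treat
finite regularized mean-field games along one $N$-agent trajectory. They obtain
$\widetilde O(\varepsilon^{-2})$ steps under contraction, up to an $O(N^{-1/2})$
bias. \citet{chu2026} treat linear-quadratic games in which all players observe a
common state. They allow asynchronous updates, but assume that best responses
contract toward the equilibrium. \citet{plank2026} treat own-state policies in
finite-horizon games with decoupled dynamics, using exact gradients and an exact or
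approximate potential. For finite mean-field games, see also \citet{zaman2023} on
learning from one path and \citet{zeng2024} on an alternative to contraction. We know
of no earlier finite-sample guarantee for the game below under private observations
and without a weak-coupling or structural condition.

Several of our tools are borrowed. The split of the cost into fluctuation and mean
parts, and learning the gain before the intercept, come from \citet{fu2019}. The
split into average and deviations is standard in linear-quadratic mean-field control
\citep{carmona2019}. Our warm start is least-squares policy iteration
\citep{bradtke1994,krauth2019}, whose robustness is studied by \citet{pang2021}. Our
on-policy critic uses compatible features \citep{sutton2000} and the fact that
likelihood-ratio gradients remain valid under partial observation
\citep{baxter2001}. Estimating a Jacobian by finite differences is classical in
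stochastic approximation \citep{ruppert1985}. The use of periodic gains to stabilize
several systems at once goes back to \citet{khargonekar1985}, and \citet{toonsi2023}
relate uncoupled learning to feedback stabilization.

\medskip\noindent\textbf{Notations.}
The symbol $|\cdot|$ is the Euclidean or spectral norm, and $e_j$ is the $j$-th
standard basis vector. A matrix is stable if its spectral radius is below one. Bold
letters stand for $N$-tuples and block matrices. For $a\in\{1,2,\infty\}$,
$\|\mathbf v\|_a$ is the $\ell_a$-norm of $(|v^1|,\dots,|v^N|)$, and the same symbol
is used for the induced operator norm. The notation $\widetilde O$ hides logarithmic
factors.

\section{Linear-Quadratic Mean-Field Game}

We use the $N$-agent model of \citet[\S2]{fu2019}, together with the cross term from
their general formulation.

\begin{problem}[$N$-Agent Game]\label{prob:N}
Agent $i\in\{1,\dots,N\}$ has state $x^i_t\in\R^m$ and action $u^i_t\in\R^k$. With
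$\bar x_t=N^{-1}\sum_jx^j_t$, its transition and cost are
\begin{align*}
x^i_{t+1}&=Ax^i_t+Bu^i_t+\bar A\bar x_t+d^i+\omega^i_t,\qquad
c^i_t=c(x^i_t,u^i_t,\bar x_t),\\
c(x,u,y)&=x^\top Qx+u^\top Ru+2x^\top\bar Py+y^\top\bar Qy .
\end{align*}
The noises $\omega^i_t\sim\mathcal N(0,\Psi_\omega)$ are independent, and
$Q,R,\Psi_\omega$ are positive definite. The drifts $d^i$ and initial states $x^i_0$
are deterministic, with norm at most $d_{\max}$. Agent $i$ observes only
$(x^i_t,u^i_t,c^i_t)$ and minimizes
$J^i=\limsup_{t\to\infty}t^{-1}\sum_{s<t}\E c^i_s$.
\end{problem}

As in \citet{fu2019}, we fix $\sigma>0$ and use the class $\Pi$ of policies
\[
u_t=-Kx_t+b+\sigma\eta_t,\qquad K\in\R^{k\times m},\quad b\in\R^k,
\]
where the $\eta_t$ are private, independent standard Gaussian vectors. We call $K$
the gain and $b$ the intercept. A profile $(\bK,\bb)$ is stable if the transition
matrix of the joint state is stable. Its mean-field state $\bar\mu(\bK,\bb)$ is then
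the stationary mean of $\bar x_t$, and its Nash gap is
\[
\Gap(\bK,\bb)=\max_i\Bigl[J^i(\bK,\bb)-
\inf_{K,b}J^i\bigl((K,\bK^{-i}),(b,\bb^{-i})\bigr)\Bigr].
\]
The infimum runs over all of $\Pi$. A stable profile with zero gap is a Nash
equilibrium of Problem~\ref{prob:N}. In the limit $N\to\infty$, each agent faces a
drifted LQR.

\begin{problem}[D-LQR]\label{prob:D}
Given $\mu,d\in\R^m$, minimize over $\Pi$ the long-run average of
$\E c(x_t,u_t,\mu)$, where $x_{t+1}=Ax_t+Bu_t+\bar A\mu+d+\omega_t$.
\end{problem}

\begin{definition}[Nash Equilibrium Pair]\label{def:pair}
A vector $\mu^*$ and a profile form a Nash equilibrium pair if the policy of each
agent $i$ solves Problem~\ref{prob:D} for $(\mu^*,d^i)$, and the stationary mean
states in these $N$ problems average to $\mu^*$.
\end{definition}

For equal drifts this is the mean-field equilibrium of \citet{fu2019}.

\section{Independent Mean-Field Actor-Critic}

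We first describe the equilibria to be learned. We then give the algorithm for
Problem~\ref{prob:N}, followed by the single-agent routine that it calls.

\subsection{Existence and Uniqueness of Nash Equilibria}

Let $A_K=A-BK$ and $\Psi=\Psi_\omega+\sigma^2BB^\top$. When $A_K$ is stable, let
$F_K=(I-A_K)^{-1}$ and define $P_K$, $\Phi_K$, and $\Upsilon_K$ by
\begin{gather*}
P_K=Q+K^\top RK+A_K^\top P_KA_K,\qquad \Phi_K=\Psi+A_K\Phi_KA_K^\top,\\
\Upsilon_K=\begin{pmatrix}\Upsilon_K^{11}&\Upsilon_K^{12}\\
\Upsilon_K^{21}&\Upsilon_K^{22}\end{pmatrix}
=\begin{pmatrix}Q+A^\top P_KA&A^\top P_KB\\ B^\top P_KA&R+B^\top P_KB\end{pmatrix}.
\end{gather*}
Let $K^*$ be the optimal LQR gain (Lemma~\ref{lem:lqr}), and let
$W=\Upsilon^{22}_{K^*}$.

\begin{assumption}\label{ass}
The agents are given a gain $K_0$, and the following hold.
\begin{itemize}
\item[(i)] $A_{K_0}$ is stable, and there is exactly one Nash equilibrium pair.
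\item[(ii)] $A_{K_0}+\bar A$ and $A_{K^*}+\bar A$ are stable.
\end{itemize}
\end{assumption}

If all agents use the gain $K$, then $\bar x_t$ has transition matrix $A_K+\bar A$.
So (ii) says exactly that the population keeps a bounded variance under the initial
policy and under the equilibrium policy. It is not needed when the mean-field state
can be held fixed.

Throughout, $C$, $C_0$, $N_0$, and the constants in $O(\cdot)$ depend only on the
matrices of Problem~\ref{prob:N} and on $\sigma,K_0,d_{\max}$. In particular, they
do not depend on $N$ or on the drifts. The value of $C$ may change from line to line.

\begin{proposition}[Mean-Field Equilibrium]\label{prop:mf}
Let $A_{K_0}$ be stable. The unique solution of Problem~\ref{prob:D} is
$(K^*,\beta(\mu,d))$ for a linear map $\beta(\mu,d)=\beta_\mu\mu+\beta_dd$. With
$\bar d=N^{-1}\sum_id^i$, the Nash equilibrium pairs correspond to the fixed points
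of the affine map
\[
\Lambda(\mu)=F_{K^*}\bigl(B\beta(\mu,\bar d)+\bar A\mu+\bar d\bigr).
\]
Thus there is exactly one pair if and only if $I-\Lambda'$ is invertible, where
$\Lambda'$ is the linear part of $\Lambda$. Under Assumption~\ref{ass}, the following
matrix is invertible:
\[
H=W(I-\beta_\mu\bar FB),\qquad\text{where }\bar F=(I-A_{K^*}-\bar A)^{-1}.
\]
\end{proposition}
\begin{proof}
Deferred to \S\ref{pf:mf}.
\end{proof}

We write $\bK^*=(K^*,\dots,K^*)$ and $\bb^*=(\beta(\mu^*,d^i))_i$. The analysis of
\citet{fu2019} needs $|\Lambda'|<1$, whereas we only exclude the eigenvalue
$1$.\footnote{We read their Assumption 3.1 as the contraction property that their
proof uses. The printed constant $L_0$ involves a spectral radius where an operator
norm is needed. For example, $B=0$, $A=2e_1e_2^\top$, and $\bar A=e_2e_1^\top/2$ give
$L_0=1/2$, although $\Lambda'$ has the eigenvalue $1$.}

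\begin{example}
Let $m=k=1$, $A=4/3$, $\bar A=-4/3$, $B=R=1$, $Q=1/9$, and $\bar P=0$. Then
$K^*=2/3$, $W=2$, $H=-2/5$, and $\Lambda(\mu)=2\mu-3\bar d/2$.
Assumption~\ref{ass} holds for every $K_0\in(1/3,1)$. Yet the iteration
$\mu\leftarrow(1-\gamma)\mu+\gamma\Lambda(\mu)$ moves away from $\mu^*$ for every
$\gamma>0$, so damping does not rescue the fixed-point method.
\end{example}

\begin{proposition}[$N$-Agent Equilibrium]\label{prop:N}
Under Assumption~\ref{ass}, there are constants $r>0$ and $N_0$ such that, for
$N\ge N_0$, Problem~\ref{prob:N} has exactly one Nash equilibrium $(\bK_N,\bb_N)$
with $\|\bK_N-\bK^*\|_\infty\le r$. With $\mu_N=\bar\mu(\bK_N,\bb_N)$, it satisfies
\[
\|\bK_N-\bK^*\|_\infty+\|\bb_N-\bb^*\|_\infty+|\mu_N-\mu^*|\le C/N .
\]
\end{proposition}
\begin{proof}
Deferred to \S\ref{pf:N}.
\end{proof}

\subsection{Independent Actor-Critic for the $N$-Agent Game}

The algorithm has two integer parameters $n$ and $\ell$, and we set $L=\ell^2$. To
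\emph{play a batch} means to follow one policy for $n+2L$ steps, starting from the
current state. Counting time from the start of the batch, we write
$\langle f_t\rangle=n^{-1}\sum_{t=L}^{L+n-1}f_t$. From a batch, an agent forms the
returns $\hat Q_t=\sum_{j=0}^Lc_{t+j}$ and the statistics
\begin{equation}\label{eq:critic}
\begin{aligned}
\hat\mu&=\langle x_t\rangle,&
\hat\Phi&=\langle x_tx_t^\top\rangle-\hat\mu\hat\mu^\top,\\
\hat g&=\sigma^{-1}\langle\hat Q_t\eta_t\rangle,\qquad&
\hat G&=-\sigma^{-1}\langle\hat Q_t\eta_t(x_t-\hat\mu)^\top\rangle .
\end{aligned}
\end{equation}
This is a Monte Carlo critic with linear function approximation: $\hat g$ and
$-\hat G\hat\Phi^{-1}$ estimate the coefficients of the return on the compatible
features $\sigma\eta_t$ and $\sigma\eta_t(x_t-\hat\mu)^\top$. We use returns because
the state of one agent is not Markov, so a one-step temporal-difference critic would
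in general be biased. The full procedure is Algorithm~\ref{alg:main}. Singular
matrices and systems may be handled by pseudo-inverses; they do not occur on the
events used in our proofs.

\begin{algorithm}[ht]
\caption{Independent Mean-Field Actor-Critic (run by every agent on its own data).}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Gain $K_0$, integers $n$ and $\ell$.
\STATE \textbf{Warm Start:} Obtain $K$ and $\hat W$ from Algorithm~\ref{alg:off}.
\FOR{$s=0,\dots,\ell-1$}
\STATE \textbf{Critic Update:} Play a batch with $(K,0)$. Compute $\hat G$ and
$\hat\Phi$.
\STATE \textbf{Actor Update:} $K\leftarrow K-\frac12\hat W^{-1}\hat G\hat\Phi^{-1}$.
\ENDFOR
\STATE \textbf{Probing:} For $b=0,e_1,\dots,e_k$ in turn, play a batch with $(K,b)$
and compute $\hat g(b)$. Let $\hat H$ have the columns
$\frac12[\hat g(e_j)-\hat g(0)]$. Set $b\leftarrow0$.
\FOR{$s=0,\dots,\ell-1$}
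\STATE \textbf{Critic Update:} Play a batch with $(K,b)$. Compute $\hat g$.
\STATE \textbf{Actor Update:} $b\leftarrow b-\frac12\hat W^{-1}\hat g$ if $s$ is
even, and $b\leftarrow b-\frac12\hat H^{-1}\hat g$ if $s$ is odd.
\ENDFOR
\STATE \textbf{Output:} Policy $(K,b)$.
\end{algorithmic}
\end{algorithm}

\subsection{Off-Policy Actor-Critic for D-LQR}\label{sec:off}

Gains between $K_0$ and $K^*$ may destabilize the population, so the warm start
evaluates them without playing them. Let $z=(x,u)$, and let $\psi(z)$ list all
monomials in $z$ of degree at most two. For a gain $K$, the critic fits a scalar $J$
and a function $\cQ(x,u)=z^\top\Upsilon z+2p^\top x+2q^\top u$, with $\Upsilon$
symmetric, by solving the square linear system
\begin{equation}\label{eq:lstd}
\Bigl\langle\psi(z_t)\bigl[\cQ(x_t,u_t)+J-c_t-\cQ(x_{t+1},-Kx_{t+1})\bigr]
\Bigr\rangle=0 .
\end{equation}

\begin{algorithm}[ht]
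\caption{Off-Policy Actor-Critic.}\label{alg:off}
\begin{algorithmic}[1]
\STATE Play one batch with $(K_0,0)$, and set $K\leftarrow K_0$.
\FOR{$s=0,\dots,\ell-1$}
\STATE \textbf{Critic Update:} Solve \eqref{eq:lstd} for the current $K$, using that
batch.
\STATE \textbf{Actor Update:} $K\leftarrow(\Upsilon^{22})^{-1}\Upsilon^{21}$.
\ENDFOR
\STATE \textbf{Output:} Solve \eqref{eq:lstd} once more. Return $\hat K=K$,
$\hat W=\Upsilon^{22}$, and $\hat\beta=-\hat W^{-1}q$.
\end{algorithmic}
\end{algorithm}

In the sampling model of \citet{fu2019}, there is one drift $d$, and the learner
interacts with Problem~\ref{prob:D} for values of $\mu$ of its choice. There we use
the following \emph{interpolation procedure}, which runs along one trajectory.
\begin{enumerate}
\item For each $\mu\in\{0,e_1,\dots,e_m\}$, run Algorithm~\ref{alg:off} to get
$\hat K$ and $\hat\beta(\mu)$. Then play a batch with this policy and set
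$\hat\Lambda(\mu)=\langle x_t\rangle$.
\item Extend $\hat\beta$ and $\hat\Lambda$ to affine maps on $\R^m$. Output the fixed
point $\hat\mu$ of $\hat\Lambda$, the last $\hat K$, and $\hat b=\hat\beta(\hat\mu)$.
\end{enumerate}

\section{Global Convergence Results}

\begin{theorem}[Convergence of Algorithm~\ref{alg:main}]\label{thm:main}
Under Assumption~\ref{ass}, there are constants $N_0,C_0,C$ with the following
property. Let $\delta\in(0,1/2)$, and suppose that
\[
N\ge N_0,\qquad \ell\ge\log(Nn/\delta),\qquad n\ge C_0\ell^6 .
\]
Let all agents of Problem~\ref{prob:N} run Algorithm~\ref{alg:main} simultaneously,
which takes $T=(2\ell+k+2)(n+2\ell^2)$ steps. With probability at least $1-\delta$,
every profile played is stable, and the output $(\hat\bK,\hat\bb)$ satisfies
\begin{align}
\|\hat\bK-\bK_N\|_\infty+\|\hat\bb-\bb_N\|_\infty&\le C\ell^3/\sqrt T,\label{eq:r1}\\
\Gap(\hat\bK,\hat\bb)&\le C\ell^6/T,\label{eq:r2}\\
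|\bar\mu(\hat\bK,\hat\bb)-\mu_N|&\le C\ell^3/\sqrt{NT}.\label{eq:r3}
\end{align}
\end{theorem}
\begin{proof}
Deferred to \S\ref{pf:main}.
\end{proof}

By Proposition~\ref{prop:N}, \eqref{eq:r1} and \eqref{eq:r3} also hold for the
mean-field equilibrium $(\bK^*,\bb^*,\mu^*)$ after adding $C/N$. The algorithm makes
$O(\ell)$ policy updates, so it keeps the logarithmic iteration count of
\citet{fu2019}. Taking $n$ of order $\ell^6$ shows that $O(\log^7(N/\delta))$
\emph{time steps} bring the mean-field state within $O(N^{-1/2})$ of $\mu^*$. This is
the size of the random fluctuations of $\bar x_t$ at equilibrium.

\begin{theorem}[Fixed Mean-Field State]\label{thm:frozen}
Suppose only Assumption~\ref{ass}(i). Let $\delta\in(0,1/2)$,
$\ell\ge\log(n/\delta)$, and $n\ge C_0\ell^6$. The interpolation procedure of
\S\ref{sec:off} uses at most $6(m+1)n$ samples, and with probability at least
$1-\delta$,
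\[
|\hat\mu-\mu^*|+|\hat K-K^*|+|\hat b-b^*|\le C\sqrt{\log(1/\delta)/n}.
\]
Hence $O(\varepsilon^{-2}\log(1/\delta)+\log^6(1/\delta))$ samples suffice for
accuracy $\varepsilon$.
\end{theorem}
\begin{proof}
Deferred to \S\ref{pf:frozen}.
\end{proof}

With $\delta=\varepsilon^5$, this gives the conclusion of Theorem 4.1 of
\citet{fu2019} from $O(\varepsilon^{-2}\log(1/\varepsilon))$ samples. It needs neither
contraction nor draws from a stationary distribution.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $m=k=1$, $A=\bar A=\bar P=\bar Q=K_0=0$, $B=Q=R=\Psi_\omega=d_{\max}=1$, and
$x_0^i=0$. Consider a learner that knows everything but the drifts, observes and
controls all $N\ge1$ agents for $T$ steps, and outputs a profile $(\hat\bK,\hat\bb)$.
Let $0<\varepsilon\le1/7$ and $0<\delta<1/4$. Suppose that one of the following events
has probability at least $1-\delta$ for all admissible drifts:
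\begin{itemize}
\item[(a)] $\|\hat\bb-\bb_N\|_\infty\le\varepsilon$;
\item[(b)] the output is stable and $\Gap(\hat\bK,\hat\bb)\le\varepsilon^2$;
\item[(c)] $\|\hat\bK-\bK_N\|_\infty\le1/2$ and
$|\bar\mu(\hat\bK,\hat\bb)-\mu_N|\le\varepsilon$.
\end{itemize}
Then $T\ge\log(1/(4\delta))/(98\varepsilon^2)$ in cases (a) and (b), and
$NT\ge\log(1/(4\delta))/(98\varepsilon^2)$ in case (c).
\end{theorem}
\begin{proof}
Deferred to \S\ref{pf:lower}.
\end{proof}

These games satisfy Assumption~\ref{ass}, and our upper bounds are uniform in the
drifts. So, in the worst case, communication can improve
\eqref{eq:r1}--\eqref{eq:r3} only by logarithmic factors. Case (a) with $N=1$ also
covers a learner that chooses $\mu$, since $\mu$ has no effect in these games. Thus
Theorem~\ref{thm:frozen} is optimal up to a constant whenever
$\log^5(1/\delta)\le\varepsilon^{-2}$.

\section{Conclusion}

In a large linear-quadratic mean-field game, uniqueness and stability suffice for
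agents with private observations to learn an exact Nash equilibrium at the minimax
rates of a central learner, up to logarithms. The result has limits. The constants
and the threshold $N_0$ are not explicit, and the power of $\ell$ is not optimized.
Equilibria are relative to the class $\Pi$. The agents follow a common schedule, and
we do not claim that following it is itself a best response during learning. Removing
the common clock and allowing agent-dependent matrices are natural next steps.

\begin{thebibliography}{99}\small
\bibitem[Baxter and Bartlett(2001)]{baxter2001}
Baxter, J. and Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation.
\emph{Journal of Artificial Intelligence Research}, 15, 319--350.
\bibitem[Bradtke et~al.(1994)]{bradtke1994}
Bradtke, S. J., Ydstie, B. E. and Barto, A. G. (1994). Adaptive linear quadratic
control using policy iteration. \emph{American Control Conference}.
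\bibitem[Carmona et~al.(2019)]{carmona2019}
Carmona, R., Lauri\`ere, M. and Tan, Z. (2019). Linear-quadratic mean-field
reinforcement learning: convergence of policy gradient methods. arXiv:1910.04295.
\bibitem[Chu et~al.(2026)]{chu2026}
Chu, D., Gao, X. and Zhang, Y. (2026). Learning under opponent unawareness in
linear-quadratic stochastic games. arXiv:2608.08268.
\bibitem[Fazel et~al.(2018)]{fazel2018}
Fazel, M., Ge, R., Kakade, S. M. and Mesbahi, M. (2018). Global convergence of policy
gradient methods for the linear quadratic regulator. \emph{ICML}.
\bibitem[Fu et~al.(2019)]{fu2019}
Fu, Z., Yang, Z., Chen, Y. and Wang, Z. (2019). Actor-critic provably finds Nash
equilibria of linear-quadratic mean-field games. arXiv:1910.07498.
\bibitem[Hewer(1971)]{hewer1971}
Hewer, G. (1971). An iterative technique for the computation of the steady state gains
for the discrete optimal regulator. \emph{IEEE Trans. Automat. Control}, 16, 382--384.
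\bibitem[Huang et~al.(2006)]{huang2006}
Huang, M., Malham\'e, R. P. and Caines, P. E. (2006). Large population stochastic
dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence
principle. \emph{Communications in Information and Systems}, 6, 221--252.
\bibitem[Janson(1997)]{janson1997}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.
\bibitem[Ju et~al.(2022)]{ju2022}
Ju, C., Kotsalis, G. and Lan, G. (2022). A model-free first-order method for linear
quadratic regulator with $\tilde O(1/\varepsilon)$ sampling complexity.
arXiv:2212.00084.
\bibitem[Khargonekar et~al.(1985)]{khargonekar1985}
Khargonekar, P. P., Poolla, K. and Tannenbaum, A. (1985). Robust control of linear
time-invariant plants using periodic compensation. \emph{IEEE Trans. Automat.
Control}, 30, 1088--1096.
\bibitem[Kizilkale and Caines(2013)]{kizilkale2013}
Kizilkale, A. C. and Caines, P. E. (2013). Mean field stochastic adaptive control.
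\emph{IEEE Trans. Automat. Control}, 58, 905--920.
\bibitem[Krauth et~al.(2019)]{krauth2019}
Krauth, K., Tu, S. and Recht, B. (2019). Finite-time analysis of approximate policy
iteration for the linear quadratic regulator. \emph{NeurIPS}.
\bibitem[Lasry and Lions(2007)]{lasry2007}
Lasry, J.-M. and Lions, P.-L. (2007). Mean field games. \emph{Japanese Journal of
Mathematics}, 2, 229--260.
\bibitem[Pang and Jiang(2021)]{pang2021}
Pang, B. and Jiang, Z.-P. (2021). Robust reinforcement learning: a case study in
linear quadratic regulation. \emph{AAAI}.
\bibitem[Pisier(1986)]{pisier1986}
Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In
\emph{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer.
\bibitem[Plank and Zhang(2026)]{plank2026}
Plank, P. and Zhang, Y. (2026). Learning distributed equilibria in linear-quadratic
stochastic differential games: an $\alpha$-potential approach. arXiv:2602.16555.
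\bibitem[Ruppert(1985)]{ruppert1985}
Ruppert, D. (1985). A Newton--Raphson version of the multivariate Robbins--Monro
procedure. \emph{Annals of Statistics}, 13, 236--245.
\bibitem[Sutton et~al.(2000)]{sutton2000}
Sutton, R. S., McAllester, D., Singh, S. and Mansour, Y. (2000). Policy gradient
methods for reinforcement learning with function approximation. \emph{NeurIPS}.
\bibitem[Toonsi and Shamma(2023)]{toonsi2023}
Toonsi, S. A. and Shamma, J. S. (2023). Higher-order uncoupled dynamics do not lead to
Nash equilibrium -- except when they do. arXiv:2304.04282.
\bibitem[Tsybakov(2009)]{tsybakov2009}
Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\bibitem[Wang et~al.(2021)]{wang2021}
Wang, W., Han, J., Yang, Z. and Wang, Z. (2021). Global convergence of policy gradient
for linear-quadratic mean-field control/game in continuous time. \emph{ICML}.
\bibitem[Yardim et~al.(2023)]{yardim2023}
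Yardim, B., Cayci, S., Geist, M. and He, N. (2023). Policy mirror ascent for efficient
and independent learning in mean field games. \emph{ICML}.
\bibitem[Zaman et~al.(2020)]{zaman2020}
Zaman, M. A. uz, Zhang, K., Miehling, E. and Ba\c{s}ar, T. (2020). Reinforcement
learning in non-stationary discrete-time linear-quadratic mean-field games.
arXiv:2009.04350.
\bibitem[Zaman et~al.(2023)]{zaman2023}
Zaman, M. A. uz, Koppel, A., Bhatt, S. and Ba\c{s}ar, T. (2023). Oracle-free
reinforcement learning in mean-field games along a single sample path.
\emph{AISTATS}.
\bibitem[Zeng et~al.(2024)]{zeng2024}
Zeng, S., Bhatt, S., Koppel, A. and Ganesh, S. (2024). Learning in herding mean field
games: single-loop algorithm with finite-time convergence analysis. arXiv:2408.04780.
\bibitem[Zhou and Lu(2022)]{zhou2022}
Zhou, M. and Lu, J. (2022). Single time-scale actor-critic method to solve the linear
quadratic regulator with convergence guarantees. arXiv:2202.00048.
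\bibitem[Zhu and Gao(2026)]{zhu2026}
Zhu, J. and Gao, S. (2026). Data-driven network LQG mean field games with
heterogeneous populations via integral reinforcement learning. arXiv:2602.14339.
\end{thebibliography}

\appendix

\section{Notations in the Appendix}

Let $\sM=\mathbf 1\mathbf 1^\top/N$ be the $N\times N$ averaging matrix. Let
$\bK_0=(K_0,\dots,K_0)$ and $\cK_r=\{\bK:\|\bK-\bK^*\|_\infty\le r\}$. Under a profile
$(\bK,\bb)$, the joint state $\bx_t$ has noise covariance $I\otimes\Psi$ and
transition matrix
\[
\bA=\bD+\sM\otimes\bar A,\qquad \bD=\diag(A_{K^1},\dots,A_{K^N}).
\]
For a stable profile, let $\bS=\sum_{t\ge0}\bA^t(I\otimes\Psi)(\bA^t)^\top$ be the
stationary covariance, with blocks $\Sigma^{ij}$. Let $\mu^i$ and
$\nu^i=b^i-K^i\mu^i$ be the stationary mean state and mean action of agent $i$. Since
$c$ is a quadratic form, $J^i=J^i_1(\bK)+J^i_2(\bK,\bb)+\sigma^2\tr R$, where
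\begin{equation}\label{eq:split}
\begin{aligned}
J^i_1&=\tr\bigl[(Q+K^{i\top}RK^i)\Sigma^{ii}\bigr]
+\frac2N\sum_j\tr(\bar P\Sigma^{ji})+\frac1{N^2}\sum_{j,l}\tr(\bar Q\Sigma^{jl}),\\
J^i_2&=c(\mu^i,\nu^i,\bar\mu).
\end{aligned}
\end{equation}
We write $G^i=\nabla_{K^i}J^i_1$ and $g^i=\nabla_{b^i}J^i_2$. In the same way, for
stable $A_K$ the cost in Problem~\ref{prob:D} is
$J_1(K)+J_2(K,b;\mu,d)+\sigma^2\tr R$, where
\[
J_1=\tr[(Q+K^\top RK)\Phi_K],\qquad J_2=c(y,b-Ky,\mu),\qquad y=F_K(Bb+\bar A\mu+d).
\]

The equations for the stationary means of a stable profile have a unique solution.
This gives the following fact, which we use repeatedly.
\begin{itemize}
\item[$(\star)$] If $(\bK,\bb)$ has means $(\mu^j,\nu^j)_j$ and $\bK'$ is another
stable profile of gains, then $\bK'$ with the intercepts $\nu^j+K'^j\mu^j$ has the
same means, and hence the same values $J_2^j$.
\end{itemize}

\section{Auxiliary Analysis}

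\subsection{Results in the $N$-Agent Game}

Assumption~\ref{ass} is in force in this subsection. The lemmas are proved in
\S\ref{sec:lemmas}. The first compares the finite game with its limit, uniformly over
profiles in which the agents use different gains.

\begin{lemma}\label{lem:game}
There are constants $r_0>0$ and $\varrho\in(0,1)$ such that the following hold for
all $N$, all $r\le r_0$, and $a\in\{1,2,\infty\}$.
\begin{itemize}
\item[(i)] For $\bK\in\cK_{r_0}\cup\{\bK_0\}$, we have $\|\bA^t\|_a\le C\varrho^t$,
and every block of $\bS-\diag(\Phi_{K^i})$ is $O(1/N)$.
\item[(ii)] We have $|G^i(\bK^*)|\le C/N$. For $\bK,\bK'\in\cK_r$,
\[
\bigl|G^i(\bK)-G^i(\bK')-2W(K^i-K'^i)\Phi_{K^*}\bigr|
\le C(r+1/N)\|\bK-\bK'\|_\infty .
\]
\item[(iii)] The matrix $V=(I-N^{-1}\sum_jF_{K^j}\bar A)^{-1}$ is bounded by $C$ and
$C$-Lipschitz on $\cK_{r_0}$ for the norm $\|\cdot\|_\infty$. For $\bK\in\cK_r$,
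\begin{align}
\bar\mu&=\frac1N\sum_jVF_{K^j}(Bb^j+d^j),\label{eq:mu}\\
g^i&=\nabla_bJ_2(K^i,b^i;\bar\mu,d^i)
+\frac1N(VF_{K^i}B)^\top\nabla_\mu J_2(K^i,b^i;\bar\mu,d^i).\label{eq:g}
\end{align}
Moreover, $\bg(\bK,\bb)=2\bH(\bK)\bb+\bg(\bK,0)$, where
\[
\|\bH(\bK)-\bH_*\|_a\le C(r+1/N),\qquad \bH_*=(I-\sM)\otimes W+\sM\otimes H .
\]
\end{itemize}
\end{lemma}

The next lemma shows that small gradients rule out all substantially profitable
deviations, including distant ones.

\begin{lemma}\label{lem:gap}
There are $r_1\in(0,r_0]$ and $N_0$ such that, for $N\ge N_0$, $\bK\in\cK_{r_1}$, and
every $\bb$,
\[
\Gap(\bK,\bb)\le C\max_i\bigl(|G^i(\bK)|^2+|g^i(\bK,\bb)|^2\bigr).
\]
\end{lemma}

In the next two lemmas, $C$ may also depend on a given bound $b_{\max}$.

\begin{lemma}\label{lem:score}
Let $\bK\in\cK_{r_0}$ and $\|\bb\|_\infty\le b_{\max}$. For the stationary process,
\[
g^i=\frac1\sigma\sum_{j\ge0}\E[c^i_j\eta^i_0],\qquad
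G^i=-\frac1\sigma\sum_{j\ge0}\E\bigl[c^i_j\eta^i_0(x^i_0-\mu^i)^\top\bigr],
\]
and the $j$-th term of each series is at most $C\varrho^j$ in norm.
\end{lemma}

The following bound holds for arbitrary weights on the agents. It is the source of
the factor $N^{-1/2}$ in \eqref{eq:r3}.

\begin{lemma}\label{lem:conc}
Let $\ell\ge\log(Nn)$ and $n\ge L$. Condition on the history at the start of a batch,
and suppose that $\bK\in\cK_{r_0}\cup\{\bK_0\}$, $\|\bb\|_\infty\le b_{\max}$, and
$\|\bx_0\|_\infty\le e^\ell$. Put $y^i_t=(x^i_t,u^i_t,\eta^i_t,\bar x_t)$. Let $f$ be a
real polynomial of degree at most four with coefficients $O(1)$, and let
$0\le j\le L$. Let $\xi^i$ be $\langle f(y^i_t,y^i_{t+j})\rangle$ minus the stationary
expectation of $f(y^i_0,y^i_j)$. Then, for $w\in\R^N$ and $2\le\lambda\le n^{1/6}$,
\[
\mathbb P\Bigl(\Bigl|\sum_iw_i\xi^i\Bigr|>C|w|\sqrt{\lambda/n}\Bigr)\le e^{-\lambda},
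\qquad
\mathbb P\bigl(\|\bx_{n+2L}\|_\infty>e^\ell\bigr)\le Ce^{-3\ell}.
\]
The same holds in Problem~\ref{prob:D} under Assumption~\ref{ass}(i) alone, with
$N=1$, $\bar x_t=\mu$, $|\mu|\le1$, and $K$ equal to $K_0$ or in a fixed small
neighborhood of $K^*$.
\end{lemma}

\subsection{Results in D-LQR}

The system \eqref{eq:lstd} depends on the data only through a vector $\fm$ of
empirical moments. Its entries are the averages of $\psi(z_t)$ multiplied by $c_t$,
by an entry of $\psi(z_t)$, or by a monomial in $x_{t+1}$ of degree at most two. Let
$\fm(\mu,d)$ be the stationary value of this vector in Problem~\ref{prob:D} under the
policy $(K_0,0)$.

\begin{lemma}\label{lem:off}
Let $A_{K_0}$ be stable, and let $(\mu,d)$ range over a fixed compact set. There is a
constant $C$ such that, if $\ell\ge C$ and $|\fm-\fm(\mu,d)|\le1/C$, then the output
of Algorithm~\ref{alg:off} satisfies
\[
|\hat K-K^*|+|\hat W-W|+|\hat\beta-\beta(\mu,d)|
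\le C\bigl(|\fm-\fm(\mu,d)|+4^{-\ell}\bigr).
\]
\end{lemma}

\section{Proofs of Theorems}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

Put
\[
\Delta=L\sqrt{\ell/n},\qquad \tau=\Delta+1/N .
\]
Since $T\le C\ell n$, we have $\Delta\le C\ell^3/\sqrt T$. By enlarging $C_0$ and
$N_0$, we can make $\tau$ smaller, and $\ell$ larger, than any given constant. Also,
\begin{equation}\label{eq:small}
4^{-\ell}+\varrho^L\le Ce^{-\ell}\le C/(Nn)\le C\Delta/\sqrt N .
\end{equation}

We fix a constant $b_{\max}\ge1$ in Part 3. To every batch whose start satisfies the
hypotheses of Lemma~\ref{lem:conc}, we apply that lemma with $\lambda=2\ell$. We do so
for every moment and lag that the algorithm uses, for the weights $w=e_1,\dots,e_N$,
and for $O(1)$ further weight vectors per batch, specified in Part 4. These vectors
are determined before the batch starts. We also include the bound on the final state.
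There are at most $CN\ell^3$ events, so all of them hold with probability at least
$1-CN\ell^3e^{-2\ell}\ge1-\delta$. We work on this event. The argument below shows,
batch by batch, that the hypotheses on $\bK$ and $\bb$ always hold.

Each of $\hat g^i$ and $\langle\hat Q^i_t\eta^i_tx^{i\top}_t\rangle$ is a sum of $L+1$
empirical moments of degree at most four. Lemmas~\ref{lem:score} and~\ref{lem:conc}
therefore give, for every such batch with $\bK\in\cK_{r_0}$,
\begin{equation}\label{eq:err}
|\hat g^i-g^i|+|\hat G^i-G^i|+|\hat\Phi^i-\Sigma^{ii}|\le C\Delta
\qquad\text{for all }i .
\end{equation}

\medskip\noindent\textbf{Part 1: the warm start.}
Let $\mu_0=\bar\mu(\bK_0,0)=(I-A_{K_0}-\bar A)^{-1}\bar d$, which is bounded. Under
$(\bK_0,0)$, the stationary law of $(x^i_t,u^i_t,x^i_{t+1},\bar x_t)$ is Gaussian. It
has the same mean as $(x_t,u_t,x_{t+1},\mu_0)$ in Problem~\ref{prob:D} for
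$(\mu_0,d^i)$. By Lemma~\ref{lem:game}(i), the two covariances differ by $O(1/N)$.
Gaussian moments are polynomials in the mean and covariance, so the moment vector of
agent $i$ is within $C\tau$ of $\fm(\mu_0,d^i)$. Lemma~\ref{lem:off} gives
\begin{equation}\label{eq:warm}
|K^i-K^*|+|\hat W^i-W|\le C\tau\qquad\text{for all }i .
\end{equation}

\medskip\noindent\textbf{Part 2: the gains.}
Let $\kappa_s$ be the value of $\|\bK-\bK_N\|_\infty$ before step $s$ of the first
loop. By \eqref{eq:warm} and Proposition~\ref{prop:N}, $\kappa_0\le C\tau$. Suppose
that the current profile lies in $\cK_r$, where $C/N\le r\le r_0$. We have
$G^i(\bK_N)=0$ (see \S\ref{pf:N}). So Lemma~\ref{lem:game} and \eqref{eq:err} give
\[
\hat G^i=2W(K^i-K^i_N)\Phi_{K^*}+O\bigl((r+\tau)\kappa_s+\Delta\bigr),\qquad
\hat\Phi^i=\Phi_{K^*}+O(r+\tau).
\]
For small $r$ and $\tau$, the actor update then yields
$\kappa_{s+1}\le C(r+\tau)\kappa_s+C\Delta$. Fix $r$, and then take $\tau$ small, so
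that the coefficient of $\kappa_s$ is at most $1/4$. By induction,
$\kappa_s\le C(4^{-s}\tau+\Delta)$, and all iterates lie in
$\cK_{C\tau}\subset\cK_r$. The final gains, denoted by $\bK$ from now on, satisfy
\begin{equation}\label{eq:K}
\|\bK-\bK_N\|_\infty\le C\Delta .
\end{equation}

\medskip\noindent\textbf{Part 3: the intercepts.}
Write $\bH=\bH(\bK)$, so that $\|\bH-\bH_*\|_a\le C\tau$. During probing all agents
use the same intercept, and $\bH_*(\mathbf 1\otimes e_j)=\mathbf 1\otimes He_j$. Hence
\eqref{eq:err} gives $|\hat H^i-H|\le C\tau$ for all $i$.

Let $\bG_s$ be $\diag(\hat W^i)^{-1}$ for even $s$ and $\diag(\hat H^i)^{-1}$ for odd
$s$, and put $\bE_s=I-\bG_s\bH$. Up to an error $O(\tau)$ in each norm $\|\cdot\|_a$,
the matrix $\bE_s$ equals
\[
\sM\otimes(I-W^{-1}H)\quad\text{for even }s,\qquad
(I-\sM)\otimes(I-H^{-1}W)\quad\text{for odd }s .
\]
Since $\sM(I-\sM)=0$, the product of these two matrices vanishes in either order.
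Thus $\|\bE_s\|_a\le C$ and $\|\bE_{s+1}\bE_s\|_a\le C\tau\le1/16$, and therefore
\begin{equation}\label{eq:prod}
\|\bE_{s+j-1}\cdots\bE_s\|_a\le C4^{-j}.
\end{equation}

We measure the error from intercepts adapted to the learned gains. Let $\mu^i_N$ be
the equilibrium mean state of agent $i$, and set
\[
\tilde b^i=b^i_N+(K^i-K^i_N)\mu^i_N,\qquad \tilde\bg=\bg(\bK,\tilde\bb).
\]
By \eqref{eq:K} and $(\star)$, $\|\tilde\bb-\bb_N\|_\infty\le C\Delta$ and
$\bar\mu(\bK,\tilde\bb)=\mu_N$. We claim that
\begin{equation}\label{eq:res}
\|\tilde\bg\|_\infty\le C\Delta/N .
\end{equation}
Consider the profile in which agent $i$ uses $(K^i,\tilde b^i)$ and all others use
their equilibrium policies. It has the equilibrium means. By $(\star)$, every value
of $J^i_2$ that agent $i$ can reach with the gain $K^i$ can also be reached with the
gain $K^i_N$. Among the latter, the equilibrium value is the smallest. So
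$\tilde b^i$ minimizes $J^i_2$, and $g^i=0$ at this profile. Passing from this profile
to $(\bK,\tilde\bb)$ leaves $K^i$, $b^i$, and $\bar\mu$ unchanged. In \eqref{eq:g} it
changes only $V$, by $O(\Delta)$, and $V$ carries the factor $1/N$. This proves
\eqref{eq:res}.

Let $\bb_s$ be the intercepts at step $s$ of the second loop. Put
$\be_s=\bb_s-\tilde\bb$ and $\bxi_s=\hat\bg_s-\bg(\bK,\bb_s)$. Since $\bg$ is affine
in $\bb$, we have exactly
\begin{equation}\label{eq:rec}
\be_{s+1}=\bE_s\be_s-\tfrac12\bG_s(\tilde\bg+\bxi_s),\qquad \be_0=-\tilde\bb .
\end{equation}
If $\|\tilde\bg+\bxi_{s'}\|_\infty\le1$ for all $s'<s$, then \eqref{eq:prod} and
\eqref{eq:rec} bound $\|\bb_s\|_\infty$ by a constant. For small $\tau$, this constant
depends only on $W$, $H$, and a bound on $\|\bb^*\|_\infty$. We choose $b_{\max}$ to
exceed it. We then take $\tau$ so small that \eqref{eq:err} and \eqref{eq:res} give
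$\|\tilde\bg+\bxi_s\|_\infty\le C\Delta\le1$. This closes the induction. Unrolling
\eqref{eq:rec}, we obtain
\begin{equation}\label{eq:unroll}
\be_\ell=\bE_{\ell-1}\cdots\bE_0\be_0-\sum_{s<\ell}\bU_s(\tilde\bg+\bxi_s),\qquad
\bU_s=\tfrac12\bE_{\ell-1}\cdots\bE_{s+1}\bG_s,
\end{equation}
where $\|\bU_s\|_a\le C4^{s-\ell}$. Hence $\|\be_\ell\|_\infty\le C\Delta$, which with
\eqref{eq:K} proves \eqref{eq:r1}. By Lemma~\ref{lem:game}, all the gradients $G^i$
and $g^i$ are $O(\Delta)$ at the output. So Lemma~\ref{lem:gap} proves \eqref{eq:r2}.

\medskip\noindent\textbf{Part 4: the mean-field state.}
By \eqref{eq:mu},
\[
\bar\mu(\bK,\bb_\ell)-\mu_N=\bZ\be_\ell,\qquad
\bZ=N^{-1}(VF_{K^1}B,\dots,VF_{K^N}B).
\]
For every $\mathbf v$ we have
$|\bZ\mathbf v|\le C\|\mathbf v\|_2/\sqrt N\le C\|\mathbf v\|_\infty$. In
\eqref{eq:unroll}, the terms with $\be_0$ and $\tilde\bg$ therefore contribute at most
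$C(4^{-\ell}+\Delta/N)$.

Each row of $\bZ\bU_s$ has Euclidean norm at most $C4^{s-\ell}/\sqrt N$. These rows
depend only on $\bK$ and on the matrices $\hat W^i$ and $\hat H^i$, so they are fixed
before the second loop begins. Splitting the $m$ rows according to the $k$ action
coordinates gives $mk$ vectors in $\R^N$. These are the further weight vectors for
batch $s$. Lemma~\ref{lem:conc} for the $L+1$ lags and Lemma~\ref{lem:score} for the
tail give
\[
|\bZ\bU_s\bxi_s|\le C4^{s-\ell}\bigl(\Delta/\sqrt N+\varrho^L\bigr).
\]
Summing over $s$ and using \eqref{eq:small} gives $|\bZ\be_\ell|\le C\Delta/\sqrt N$,
which proves \eqref{eq:r3}. Finally, all gains played lie in
$\cK_{r_0}\cup\{\bK_0\}$, so all profiles played are stable. \qed

\subsection{Proof of Theorem~\ref{thm:frozen}}\label{pf:frozen}

The procedure plays $2(m+1)$ batches of length at most $3n$ and uses $O(1)$ empirical
moments. Apply Lemma~\ref{lem:conc} to each moment with $\lambda=\log(C/\delta)$ and
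$b_{\max}=1+|\beta_\mu|+|\beta_d|d_{\max}$. For large $C_0$ we have
$\lambda\le n^{1/6}$, and the total failure probability is at most $\delta$. Put
$\alpha=\sqrt{\log(1/\delta)/n}$, which is small and satisfies $4^{-\ell}\le C\alpha$.

For each $\mu\in\{0,e_1,\dots,e_m\}$, Lemma~\ref{lem:off} gives
$|\hat K-K^*|+|\hat\beta(\mu)-\beta(\mu,d)|\le C\alpha$. Thus the next batch satisfies
the hypotheses of Lemma~\ref{lem:conc}. Its stationary mean
$F_{\hat K}(B\hat\beta(\mu)+\bar A\mu+d)$ is within $C\alpha$ of $\Lambda(\mu)$, and so
is $\hat\Lambda(\mu)$. Hence all coefficients of the affine maps $\hat\beta$ and
$\hat\Lambda$ have error $O(\alpha)$. Since $I-\Lambda'$ is invertible, $\hat\Lambda$
has a unique fixed point, and $|\hat\mu-\mu^*|\le C\alpha$. It follows that
$|\hat b-b^*|\le C\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

The agents are decoupled. An agent with drift $d$ and policy $(K,b)$, $|K|<1$, has
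mean state $y=(b+d)/(1+K)$ and mean action $y-d$. Its cost exceeds the minimum by
\[
\frac{2(1+\sigma^2)K^2}{1-K^2}+2(y-d/2)^2 .
\]
So $K_N^i=0$, $b^i_N=-d^i/2$, and $\mu_N=\bar d/2$. For a fixed policy with
$|K|\le1/2$, the quantity $y-d/2$ is affine in $d$ with slope at least $1/6$.

For (a) and (b), compare $d^1=7\varepsilon$ with $d^1=-7\varepsilon$, all other drifts
being zero. For (c), compare $d^i=7\varepsilon$ for all $i$ with $d^i=-7\varepsilon$
for all $i$. No output succeeds in both games. In (a), the two values of $b_N^1$ are
$7\varepsilon$ apart. In (b), success forces $|\hat K^1|\le1/2$ and
$|y-d^1/2|\le\varepsilon$, while the two values of $y-d^1/2$ differ by at least
$14\varepsilon/6>2\varepsilon$. In (c), the same argument applies to the average over
the agents.

The costs are known functions of the states and actions. By the chain rule, the
Kullback--Leibler divergence between the laws of the data is
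$T(14\varepsilon)^2/2=98T\varepsilon^2$ for each agent whose drift is changed. If the
total divergence is $\mathrm{KL}$, then Lemma~\ref{lem:bh} gives
$2\delta\ge e^{-\mathrm{KL}}/2$. Rearranging proves the three bounds. \qed

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:mf}}\label{pf:mf}

If $A_K$ is not stable, the cost in Problem~\ref{prob:D} is infinite, because $\Psi$
and $Q$ are positive definite. If $A_K$ is stable, then as $b$ varies, the pair
$(y,v)$ of mean state and mean action ranges over all solutions of
$y=Ay+Bv+\bar A\mu+d$. This set does not depend on $K$, so neither does $\inf_bJ_2$.
The optimal gain is therefore the minimizer $K^*$ of $J_1$.

The function $J_2(K^*,b;\mu,d)$ is a quadratic form in $(b,\mu,d)$. For $\mu=d=0$ we
have $Ay+Bv=y$ and $v+K^*y=b$, so \eqref{eq:riccati} gives
$y^\top Qy+v^\top Rv=b^\top Wb$. Hence there is a linear map $\beta$ such that
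\begin{equation}\label{eq:gradb}
\nabla_bJ_2(K^*,b;\mu,d)=2W\bigl(b-\beta(\mu,d)\bigr),
\end{equation}
and $\beta(\mu,d)$ is the unique minimizer. Averaging the optimal mean states over the
agents gives $\Lambda(\mu)$. Finally, under Assumption~\ref{ass},
\[
I-\Lambda'=F_{K^*}(I-A_{K^*}-\bar A-B\beta_\mu)
=F_{K^*}\bar F^{-1}(I-\bar FB\beta_\mu).
\]
Since $\det(I-\bar FB\beta_\mu)=\det(I-\beta_\mu\bar FB)$, the matrix $H$ is
invertible. \qed

\subsection{Proof of Proposition~\ref{prop:N}}\label{pf:N}

Take $r\le r_1$ small and $N$ large. By Lemma~\ref{lem:game}(ii), the map
\[
\bK\mapsto\bigl(K^i-\tfrac12W^{-1}G^i(\bK)\Phi_{K^*}^{-1}\bigr)_i
\]
is $1/2$-Lipschitz on $\cK_r$ and moves $\bK^*$ by at most $C/N\le r/2$. So the maps
$G^i$ have exactly one common zero $\bK_N$ in $\cK_r$, and
$\|\bK_N-\bK^*\|_\infty\le C/N$.

The matrix $\bH_*^{-1}=(I-\sM)\otimes W^{-1}+\sM\otimes H^{-1}$ is bounded uniformly
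in $N$. By Lemma~\ref{lem:game}(iii), $\|\bH(\bK_N)^{-1}\|_\infty\le C$, so
$\bg(\bK_N,\cdot)$ has a unique zero $\bb_N$. The identity $\mu^*=\Lambda(\mu^*)$ gives
$\bar\mu(\bK^*,\bb^*)=\mu^*$. Then \eqref{eq:g} and \eqref{eq:gradb} give
$\|\bg(\bK^*,\bb^*)\|_\infty\le C/N$. The expressions \eqref{eq:mu} and \eqref{eq:g}
are Lipschitz in $(\bK,\bb)$ for bounded $\bb$. We obtain in turn that
$\|\bg(\bK_N,\bb^*)\|_\infty$, $\|\bb_N-\bb^*\|_\infty$, and $|\mu_N-\mu^*|$ are
$O(1/N)$.

By Lemma~\ref{lem:gap}, $(\bK_N,\bb_N)$ is a Nash equilibrium. Conversely, consider a
Nash equilibrium with gains in $\cK_r$. Varying $b^i$ shows that $g^i=0$. Varying
$K^i$ while keeping the means fixed by $(\star)$ shows that $G^i=0$. This proves
uniqueness. \qed

\section{Proofs of Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:game}}

\textbf{Proof of (i).}
If all gains equal $K\in\{K_0,K^*\}$, then
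\[
\bA^t=(I-\sM)\otimes A_K^t+\sM\otimes(A_K+\bar A)^t .
\]
Since $\|\sM\|_a=1$, Assumption~\ref{ass} gives
$\|\bA^t\|_a,\|\bD^t\|_a\le C\varrho_0^t$ for some $\varrho_0<1$. Changing each gain by
at most $2r_0$ changes $\bA$ and $\bD$ by at most $2|B|r_0$ in each norm. Expanding the
$t$-th power bounds it by $C(\varrho_0+2C|B|r_0)^t$. For small $r_0$, both powers thus
decay geometrically on $\cK_{2r_0}$, even for complex gains. Next,
\[
\bA^t-\bD^t=\sum_{s<t}\bD^s(\sM\otimes\bar A)\bA^{t-1-s}.
\]
The operator norm from $\|\cdot\|_1$ to $\|\cdot\|_\infty$ is the largest norm of a
block, and for $\sM\otimes\bar A$ it equals $|\bar A|/N$. So this norm of
$\bA^t-\bD^t$ is at most $C\varrho^t/N$ for some $\varrho<1$. We have
\[
\bS-\diag(\Phi_{K^i})=\sum_{t\ge0}\Bigl[(\bA^t-\bD^t)(I\otimes\Psi)(\bA^t)^\top
+\bD^t(I\otimes\Psi)(\bA^t-\bD^t)^\top\Bigr].
\]
Since $\|(\bA^t)^\top\|_1=\|\bA^t\|_\infty$, every block of this sum is $O(1/N)$.

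\medskip\noindent\textbf{Proof of (ii).}
The series above converge uniformly for complex $\bK\in\cK_{2r_0}$. By
\eqref{eq:split}, the function $J^i_1(\bK)-J_1(K^i)$ is holomorphic there and bounded
by $C/N$. Restrict it to complex planes through a point of $\cK_{r_0}$. Cauchy's
estimates show that its first and second derivatives, along directions of
$\|\cdot\|_\infty$-norm one, are $O(1/N)$. Thus $G^i(\bK)-\nabla J_1(K^i)$ is $O(1/N)$
and $O(1/N)$-Lipschitz on $\cK_{r_0}$.

Since $P_K\succeq P_{K^*}$, the derivatives of $P_K$ and $\Upsilon_K$ vanish at $K^*$.
By Lemma~\ref{lem:lqr}, $\nabla J_1(K^*)=0$, and the Hessian of $J_1$ at $K^*$ is
$X\mapsto2WX\Phi_{K^*}$. Smoothness of $J_1$ near $K^*$ now gives (ii).

\medskip\noindent\textbf{Proof of (iii).}
At $\bK^*$ we have $I-F_{K^*}\bar A=F_{K^*}\bar F^{-1}$, so $V$ exists and
$VF_{K^*}=\bar F$. After decreasing $r_0$, the matrix $V$ is bounded and Lipschitz on
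$\cK_{r_0}$. Averaging $\mu^j=F_{K^j}(Bb^j+\bar A\bar\mu+d^j)$ gives \eqref{eq:mu}.
Since $J^i_2=J_2(K^i,b^i;\bar\mu,d^i)$, the chain rule gives \eqref{eq:g}.

The function $J_2$ is a quadratic form in $(b,\mu,d)$ whose coefficients are smooth in
$K$. So $\bg$ is affine in $\bb$. By \eqref{eq:mu},
$\partial\bar\mu/\partial b^j=(\bar FB+O(r))/N$. With \eqref{eq:gradb}, this gives
\[
\frac12\frac{\partial g^i}{\partial b^j}
=\mathbf 1_{\{i=j\}}\bigl[W+O(r+1/N)\bigr]
+\frac1N\bigl[-W\beta_\mu\bar FB+O(r+1/N)\bigr].
\]
The leading terms form $\bH_*$, because $-W\beta_\mu\bar FB=H-W$. In the remainder,
the norms of the blocks sum to $O(r+1/N)$ along every row and every column. This
bounds all three operator norms. \qed

\subsection{Proof of Lemma~\ref{lem:gap}}

By Lemma~\ref{lem:game}(ii) and (iii), we can fix $r_1$ such that the following holds
for large $N$ and $\bK\in\cK_{r_1}$. The function $J^i_1$ is strongly convex in $K^i$
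on the ball $|K^i-K^*|\le r_1$, and $J^i_2$ is strongly convex in $b^i$ on $\R^k$, both
with modulus at least $1/C$. Fix such a profile, and let agent $i$ switch to an
arbitrary policy $(K,b)$.

\medskip\noindent\textbf{Part 1: a deviation with finite cost is stable.}
Let $\bx_t$ be the trajectory after the switch. Let $\bx^\circ_t$ be the trajectory
without it, with the same noises and initial state. Their difference is the response
of $\bA$ to the input $Bv_t$ in block $i$, where
$v_t=u^i_t+K^ix^i_t-b^i-\sigma\eta^i_t$. By Lemma~\ref{lem:game}(i),
\begin{equation}\label{eq:resp}
N|\bar x_t-\bar x^\circ_t|\le\|\bx_t-\bx^\circ_t\|_1
\le C\sum_{s<t}\varrho^{t-s}|v_s| .
\end{equation}
Write $[f]_t=t^{-1}\sum_{s<t}\E f_s$. Young's convolution inequality gives
\begin{equation}\label{eq:xbar}
\bigl[|\bar x|^2\bigr]_t\le2\bigl[|\bar x^\circ|^2\bigr]_t
+CN^{-2}\bigl[|x^i|^2+|u^i|^2+|b^i|^2+1\bigr]_t .
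\end{equation}
Also $c(x,u,y)\ge(|x|^2+|u|^2)/C-C|y|^2$. For large $N$, these two bounds imply
\begin{equation}\label{eq:coer}
\bigl[|x^i|^2+|u^i|^2\bigr]_t
\le C\Bigl(\max\{[c^i]_t,0\}+\bigl[|\bar x^\circ|^2\bigr]_t+|b^i|^2+1\Bigr).
\end{equation}
If the cost of the deviation is not $+\infty$, then \eqref{eq:coer} and
\eqref{eq:resp} show that $[\|\bx\|_2^2]_t$ is bounded in $t$. With $\bA'$ the new
transition matrix, $\Cov(\bx_t)=\sum_{s<t}\bA'^s(I\otimes\Psi)(\bA'^s)^\top$ is
nondecreasing in $t$. It is therefore bounded, so $\bA'$ is stable. We may thus use
\eqref{eq:split} and bound the gain in each part separately.

\medskip\noindent\textbf{Part 2: the mean part.}
By $(\star)$, the value of $J^i_2$ after the switch is also attained with the old gain
$K^i$ and some intercept. By strong convexity, it is at least
$J^i_2(\bK,\bb)-C|g^i|^2$.

\medskip\noindent\textbf{Part 3: the fluctuation part.}
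We claim that, for large $N$, every stable deviation with
$J^i_1(K,\bK^{-i})\le J^i_1(K^*,\bK^{-i})$ satisfies $|K-K^*|\le r_1$. Given the claim,
the infimum of $J^i_1(\cdot,\bK^{-i})$ over stable deviations equals its infimum over
the ball. By strong convexity, this is at least $J^i_1(\bK)-C|G^i|^2$, which proves
the lemma.

Suppose that the claim fails along a sequence with $N\to\infty$. Set all drifts,
intercepts, and initial states to zero, which does not affect $J^i_1$. By
Lemma~\ref{lem:game}(i), $\E|\bar x^\circ_t|^2\le C/N$ and
$J^i_1(K^*,\bK^{-i})=J_1(K^*)+O(1/N)$. Let $t\to\infty$ in \eqref{eq:coer} and
\eqref{eq:xbar}. Under the stationary law of the deviation, we obtain
\[
\E|x^i|^2+\E|Kx^i|^2\le C,\qquad \E|\bar x|^2\le C/N .
\]
Since $\Cov(x^i)\succeq\Psi$, the gains $K$ are bounded. Along a subsequence,
$K\to K_\infty$ and $\Cov(x^i)\to\Phi\succeq\Psi$. The identity
$\Cov(x^i)=\Cov(A_Kx^i+\bar A\bar x)+\Psi$ becomes
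$\Phi=A_{K_\infty}\Phi A_{K_\infty}^\top+\Psi$ in the limit. So $A_{K_\infty}$ is
stable and $\Phi=\Phi_{K_\infty}$. The terms of $J_1^i$ that involve $\bar x$ tend to
zero, and hence $J_1(K_\infty)=\lim J^i_1(K,\bK^{-i})\le J_1(K^*)$. This forces
$K_\infty=K^*$, which contradicts $|K_\infty-K^*|\ge r_1$. \qed

\subsection{Proof of Lemma~\ref{lem:score}}

Add a vector $v$ to $u^i_0$, keeping all policies and noises unchanged. Then
$(x^i_j,u^i_j,\bar x_j)$ changes by $S_jv$ for a deterministic matrix $S_j$, and
$|S_j|\le C\varrho^j$ by Lemma~\ref{lem:game}(i). Put
$h_j=S_j^\top\nabla c(x^i_j,u^i_j,\bar x_j)$, so that $\E|h_j|^2\le C\varrho^{2j}$. The
noise $\eta^i_0$ enters only through $u^i_0$ and is independent of $x^i_0$. Gaussian
integration by parts gives
\[
\E[c^i_j\eta^i_0]=\sigma\E h_j,\qquad
\E\bigl[c^i_j\eta^i_0(x^i_0-\mu^i)^\top\bigr]=\sigma\E\bigl[h_j(x^i_0-\mu^i)^\top\bigr].
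\]
This proves the bounds on the terms.

Now differentiate the stationary trajectory with respect to $(K^i,b^i)$ in a direction
$(\dot K,\dot b)$. This can be done termwise in $L^2$, because its moving-average
series converges geometrically, locally uniformly in the parameters. The derivative is
the response to the inputs $\dot b-\dot Kx^i_t$, added to $u^i_t$ at all times $t$. By
stationarity, the derivative of $J^i$ is
\[
\sum_{j\ge0}\E\bigl[h_j^\top(\dot b-\dot Kx^i_0)\bigr].
\]
The choice $\dot K=0$ gives the formula for $g^i$. By $(\star)$, the choice
$\dot b=\dot K\mu^i$ leaves $J^i_2$ unchanged, and it gives the formula for $G^i$. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}

Let $Y$ collect all the vectors $y^i_t$ in the batch. Then $Y=\E Y+\mathcal S\zeta$,
where $\zeta$ is a standard Gaussian vector. The bounds $\|\bA^t\|_2\le C\varrho^t$ and
$\|\sM\|_2=1$ and Young's inequality give $|\mathcal S|\le C$, uniformly in $N$ and
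$n$.

For $t\ge L$, the mean and covariance of $(y^i_t,y^i_{t+j})$ differ from their
stationary values by at most $C\varrho^Le^\ell\le Ce^{-\ell}$, and the stationary
values are bounded. Hence $|\E\xi^i|\le Ce^{-\ell}$. The polynomial
$\varphi(Y)=\sum_iw_i\xi^i$ therefore satisfies
\[
|\E\varphi|\le C\sqrt N|w|e^{-\ell}\le C|w|/\sqrt n .
\]
Each vector $y^i_t$ occurs in at most two summands of $\xi^i$, and in no other
$\xi^{i'}$. Since $f$ has degree at most four,
\[
|\nabla\varphi(Y)|^2\le\Theta(Y):=\frac C{n^2}\sum_iw_i^2
\sum_{t=L}^{n+2L-1}\bigl(1+|y^i_t|^6\bigr).
\]
We have $\E\Theta\le C|w|^2/n$. Lemma~\ref{lem:gauss}(i) with exponent two gives
\[
\Var\Theta\le C\,\E|\nabla\Theta|^2\le Cn^{-3}\sum_iw_i^4\le C|w|^4/n^3 .
\]
Since $\Theta$ is a polynomial of degree six, Lemma~\ref{lem:gauss}(ii) yields
\[
\|\Theta\|_{L^\lambda}\le C\frac{|w|^2}n\Bigl(1+\frac{\lambda^3}{\sqrt n}\Bigr)
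\le C\frac{|w|^2}n .
\]
A second use of Lemma~\ref{lem:gauss}(i) gives
$\|\varphi-\E\varphi\|_{L^\lambda}\le C|w|\sqrt{\lambda/n}$. Markov's inequality proves
the first claim.

The final state of each agent has a bounded fourth moment. So the second probability
is at most $CNe^{-4\ell}\le Ce^{-3\ell}$. In Problem~\ref{prob:D}, the same proof
applies with $\bA=A_K$. \qed

\subsection{Proof of Lemma~\ref{lem:off}}

\textbf{Exact moments.}
Let $\fm=\fm(\mu,d)$, and let $A_K$ be stable. The conditional expectation of the
bracket in \eqref{eq:lstd} given $z_t=z$ is a polynomial in $z$ of degree at most two.
The stationary law of $z_t$ is a nondegenerate Gaussian, and \eqref{eq:lstd} says that
this polynomial is orthogonal to all polynomials of degree at most two. So
\eqref{eq:lstd} is equivalent to the identity
\begin{equation}\label{eq:bell}
\cQ(x,u)+J=c(x,u,\mu)+\E\bigl[\cQ(x',-Kx')\mid x,u\bigr],
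\end{equation}
where $x'$ is the next state. Let $M_K=\binom{I}{-K}(A\ \ B)$, which has the same
spectral radius as $A_K$. The quadratic terms of \eqref{eq:bell} read
$\Upsilon=\diag(Q,R)+M_K^\top\Upsilon M_K$, whose unique solution is $\Upsilon_K$. The
linear terms then determine $(p,q)$, because $I-M_K^\top$ is invertible. The constant
term determines $J$. Thus the linear system is nonsingular.

For $K=K^*$, \eqref{eq:riccati} gives
$\cQ(x,-K^*x+b)-\cQ(x,-K^*x)=b^\top Wb+2q^\top b$ for all $x$. Average \eqref{eq:bell}
over the stationary law of the control $u=-K^*x+b$. This shows that $J_2(K^*,b;\mu,d)$
equals $b^\top Wb+2q^\top b$ plus a term independent of $b$. Hence
$-W^{-1}q=\beta(\mu,d)$.

\medskip\noindent\textbf{Perturbed moments.}
By nonsingularity, the solution of \eqref{eq:lstd} and the updated gain
$\mathcal U(K,\fm)$ are smooth near every point $(K,\fm(\mu,d))$ with $A_K$ stable. At
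exact moments, $\mathcal U=(\Upsilon_K^{22})^{-1}\Upsilon_K^{21}$. This map fixes $K^*$
and has zero derivative there, because the derivative of $\Upsilon_K$ vanishes at
$K^*$. The vectors $\fm(\mu,d)$ form a compact set. So there is $r'>0$ such that
\[
|\mathcal U(K,\fm)-K^*|\le\tfrac14|K-K^*|+C|\fm-\fm(\mu,d)|
\]
whenever $|K-K^*|\le r'$ and $|\fm-\fm(\mu,d)|$ is small enough.

By Lemma~\ref{lem:lqr}, the exact iterates from $K_0$ are stabilizing and come within
$r'/2$ of $K^*$ after some fixed number $s_0$ of steps. They do not depend on
$(\mu,d)$. By uniform continuity, for small $|\fm-\fm(\mu,d)|$ the first $s_0$
perturbed steps are well defined and end within $r'$ of $K^*$. The last display keeps
all later iterates in this ball and gives
$|\hat K-K^*|\le4^{s_0-\ell}r'+C|\fm-\fm(\mu,d)|$. The bounds for $\hat W$ and
$\hat\beta$ follow from their smoothness in $(K,\fm)$. \qed

\section{Auxiliary Results}

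We use the following known results.

\begin{lemma}[\citealp{hewer1971,fazel2018}]\label{lem:lqr}
Let $Q,R,\Psi$ be positive definite, and let $A_{K_0}$ be stable. On the set of gains
with $A_K$ stable, the function $J_1(K)=\tr[(Q+K^\top RK)\Phi_K]$ has gradient
$2(\Upsilon_K^{22}K-\Upsilon_K^{21})\Phi_K$ and a unique minimizer $K^*$. On this set
$P_K\succeq P_{K^*}$. For all $z=(x,u)$,
\begin{equation}\label{eq:riccati}
z^\top\Upsilon_{K^*}z=x^\top P_{K^*}x+(u+K^*x)^\top W(u+K^*x).
\end{equation}
The iterates of $K\mapsto(\Upsilon_K^{22})^{-1}\Upsilon_K^{21}$ from $K_0$ stay in this
set and converge to $K^*$.
\end{lemma}

\begin{lemma}[\citealp{pisier1986,janson1997}]\label{lem:gauss}
Let $\zeta$ be a standard Gaussian vector in any finite dimension, let $\varphi$ be a
polynomial of degree at most $j$, and let $\lambda\ge2$. Then
\begin{itemize}
\item[(i)] $\|\varphi(\zeta)-\E\varphi(\zeta)\|_{L^\lambda}
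\le C\sqrt\lambda\,\bigl\||\nabla\varphi(\zeta)|\bigr\|_{L^\lambda}$ for an absolute
constant $C$;
\item[(ii)] $\|\varphi(\zeta)\|_{L^\lambda}\le(\lambda-1)^{j/2}\|\varphi(\zeta)\|_{L^2}$.
\end{itemize}
\end{lemma}

\begin{lemma}[\citealp{tsybakov2009}, Lemma 2.6]\label{lem:bh}
For probability measures $\mathbb P$ and $\mathbb P'$ and any event $\mathcal E$,
$\mathbb P(\mathcal E^c)+\mathbb P'(\mathcal E)\ge
\frac12\exp(-\mathrm{KL}(\mathbb P\,\|\,\mathbb P'))$.
\end{lemma}

\end{document}
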